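# A SHORT PROOF OF STRONG CONVERGENCE FOR THE STEEPEST-DESCENT KRASNOSEL'SKII–MANN ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Thuy's strong convergence theorem for variational inequalities over the common fixed points of a slowly varying, pointwise convergent sequence of nonexpansive mappings. The hypotheses are unchanged. In particular, the space is uniformly smooth, or reflexive and strictly convex with a uniformly Gâteaux differentiable norm. The limit is obtained directly, as an asymptotic center of the iterates weighted by the step sizes. Neither Banach limits nor the convergence of an implicit path is needed.

*Mathematics Subject Classification:* 47J25, 47H09, 47J20.

*Keywords:* Nonexpansive mapping, variational inequality, asymptotic center.

## 1. Introduction

Throughout, $X$ is a real Banach space which is either

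**(X1)** uniformly smooth, or

**(X2)** reflexive and strictly convex, with a uniformly Gâteaux differentiable norm.

Its normalized duality mapping $j:X\to X^*$ is determined by $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$. We are given an $\eta$-strongly accretive and $\gamma$-strictly pseudocontractive mapping $A:X\to X$ with $\eta+\gamma>1$, and nonexpansive mappings $B_k:X\to X$ with $C:=\bigcap_{k\ge1}\mathrm{Fix}(B_k)\ne\emptyset$. The problem is to find

$$u_*\in C:\qquad \langle Au_*,j(u_*-u)\rangle\le0\quad\text{for all }u\in C. \tag{1.1}$$

Two assumptions are made on the family $\{B_k\}$:

**(B1)** $\sup_{x\in D}\|B_{k+1}x-B_kx\|\to0$ for every bounded set $D\subset X$;

**(B2)** $Bx:=\lim_kB_kx$ exists for every $x\in X$, and $\mathrm{Fix}(B)=C$.

Explicit methods for such problems go back to Halpern's iteration [11], which corresponds to $Ax=x-u$ with $u$ fixed, and to Yamada's hybrid steepest-descent method [23]. For a single averaged mapping, Chidume and Chidume [6] and Suzuki [18] showed that Halpern's iteration requires of its step sizes only

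**(C1)** $\lambda_k\in(0,1)$ and $\lambda_k\to0$;

**(C2)** $\sum_k\lambda_k=\infty$.

Building on [4, 15], Thuy [21] studied the algorithm

$$\begin{cases}x^1\in X,\\ y^k=\alpha_kx^k+(1-\alpha_k)B_kx^k,\\ x^{k+1}=y^k-\lambda_kAy^k,\end{cases} \tag{1.2}$$

where

**(C3)** $\alpha_k\in[a,b]\subset(0,1)$.

The main result of that paper is as follows.

**Theorem 1.1.** ([21, Theorems 3.3 and 3.4]) *Let $X$, $A$ and $\{B_k\}$ be as above, and assume* (B1), (B2) *and* (C1)–(C3). *Then the sequence $\{x^k\}$ in* (1.2) *converges in norm to the unique solution of* (1.1).

The proof in [21] follows the usual scheme for Halpern-type theorems in Banach spaces (compare [16, 18]). It has four stages.

1. Suzuki's lemma (see [18]), applied to an auxiliary sequence, gives asymptotic regularity.
2. An implicitly defined path is shown to converge to $u_*$ by means of Banach limits. This is a version of the theorems of Reich [14] and Takahashi and Ueda [20].
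3. A comparison of the iterates with the path gives $\limsup_k\langle Au_*,j(u_*-x^k)\rangle\le0$.
4. Xu's lemma on recursive inequalities [22] finishes the proof.

One can also reduce steepest-descent methods to Halpern's iteration, as Aoyama and Kimura [1] do in Hilbert spaces with a technique of Suzuki [19]. That reduction takes the convergence of Halpern's iteration as its input.

Here we prove asymptotic regularity directly and replace stages 2–4 by one minimization. We average the functions $z\mapsto\|x^k-z\|^2$ with the weights that the iteration itself produces, and let $\varphi$ be the upper limit of these averages. Some minimizer $p$ of $\varphi$ lies in $C$. A one-step inequality shows that if $\varphi(p)>0$, then moving $p$ in the direction $-Ap$ lowers $\varphi$. Hence $\varphi(p)=0$, and the same inequality gives $x^k\to p$.

Several ingredients are known. Asymptotic centers are due to Edelstein [8], and the device of finding a fixed point among the minimizers of a limiting distance function is that of [14, 20]. The idea of avoiding the implicit path by minimizing a Banach limit along the iterates appears in work of Song [17]. Our asymptotic regularity argument adapts the norming-functional proof, due to Edelstein and O'Brien [9], of Ishikawa's theorem [12]; see also [3, Theorem 2.1]. What we believe to be new is the use of the step-size weights in $\varphi$, together with Lemma 3.2. These give convergence of the whole sequence at once.

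Section 2 collects classical facts. Section 3 proves Theorem 1.1, and in doing so avoids a step of [21] that does not follow from the hypotheses (Remark 3.4).

## 2. Preliminaries

We use the following textbook properties (see [7]). Under (X1) or (X2), $X$ is reflexive and $j$ is norm-to-weak\* uniformly continuous on bounded sets. Under (X1), $j$ is norm-to-norm uniformly continuous on bounded sets.

Since $2\langle x+h,j(x)\rangle\le\|x+h\|^2+\|x\|^2$, we have

$$\|x\|^2+2\langle h,j(x)\rangle\le\|x+h\|^2. \tag{2.1}$$

At the point $x+th$, with increment $-th$, this reads $\|x+th\|^2\le\|x\|^2+2t\langle h,j(x+th)\rangle$. Hence, for $h\in X$ and a bounded set $D$,

$$\|x+th\|^2\le\|x\|^2+2t\langle h,j(x)\rangle+t\varepsilon(t)\qquad(x\in D,\ 0<t<1), \tag{2.2}$$

where $\varepsilon(t)$ is independent of $x$ and tends to $0$ as $t\downarrow0$. Under (X1), one function $\varepsilon$ serves for all $h$ in a bounded set.

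The assumptions on $A$ mean that, for all $x,y\in X$,

$$\eta\|x-y\|^2\le\langle Ax-Ay,j(x-y)\rangle\le\|x-y\|^2-\gamma\|(I-A)x-(I-A)y\|^2,$$

where $0<\eta\le1$, $0<\gamma<1$ and $\eta+\gamma>1$. Comparing the outer terms, as in [5], shows that $I-A$ is $(1-\tau)$-Lipschitz, with $\tau:=1-\sqrt{(1-\eta)/\gamma}\in(0,1]$. So $A$ is Lipschitz, and the identity $I-\lambda A=(1-\lambda)I+\lambda(I-A)$ gives

$$\|(I-\lambda A)x-(I-\lambda A)y\|\le(1-\tau\lambda)\|x-y\|\qquad(0<\lambda<1). \tag{2.3}$$

The next lemma is classical. Under (X1) it is Baillon's fixed point theorem (see [2, 10]), which [21] uses without proof. We include the standard minimal-set argument only for completeness.

**Lemma 2.1.** *Let $B:X\to X$ be nonexpansive with $\mathrm{Fix}(B)\neq\emptyset$. Every nonempty bounded closed convex set $K$ with $B(K)\subset K$ contains a fixed point of $B$.*

*Proof.* Under (X2), take $q\in\mathrm{Fix}(B)$ and let $p$ be the unique point of $K$ nearest to $q$. Since $\|Bp-q\|\le\|p-q\|$, we have $Bp=p$.

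Under (X1), weak compactness and Zorn's lemma let us assume that $K$ is minimal among such sets. Fix $z_0\in K$. The fixed points $w_n\in K$ of the contractions $z\mapsto z_0/n+(1-1/n)Bz$ satisfy $w_n-Bw_n\to0$. After passing to a subsequence, $w_n\rightharpoonup w\in K$. The function $z\mapsto\limsup_n\|z-w_n\|^2$ has closed convex $B$-invariant sublevel sets, so it equals a constant $c$ on $K$.

Put $h=w_m-w$ and add the inequalities (2.2) for $h$ and $-h$:

$$\|w_m+th-w_n\|^2+\|w_m-th-w_n\|^2\le2\|w_m-w_n\|^2+2t\varepsilon(t).$$

Let $n\to\infty$. Since $w_m-th\in K$ and the norm is weakly lower semicontinuous,

$$(1+t)^2\|w_m-w\|^2+c\le2c+2t\varepsilon(t).$$

The upper limit in $m$ gives $c\le\varepsilon(t)$. Thus $c=0$, so $w_n\to w$ and $Bw=w$. □

## 3. Main results

The hypotheses of Theorem 1.1 are in force in this section, and $\theta_k:=\tau\lambda_k\in(0,1)$. For $q\in C$ we have $\|y^k-q\|\le\|x^k-q\|$, so (2.3) yields

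$$\|x^{k+1}-q+\lambda_kAq\|\le(1-\theta_k)\|x^k-q\|. \tag{3.1}$$

**Proposition 3.1.** *The sequence $\{x^k\}$ is bounded, and $v^k:=B_kx^k-x^k\to0$.*

*Proof.* Fix $q\in C$. By (3.1) and induction, $\|x^k-q\|\le\max\{\|x^1-q\|,\|Aq\|/\tau\}$. Hence $\{v^k\}$ and $\{Ay^k\}$ are bounded too, and

$$x^{k+1}-x^k=(1-\alpha_k)v^k+o(1). \tag{3.2}$$

Let $r=\limsup_k\|v^k\|$. By (3.2), $v^{k+1}-\alpha_kv^k=B_{k+1}x^{k+1}-B_kx^k+o(1)$. By (B1) and nonexpansiveness, this vector has norm at most $\|x^{k+1}-x^k\|+o(1)\le(1-\alpha_k)r+o(1)$. Therefore, uniformly for $f\in X^*$ with $\|f\|\le1$,

$$\alpha_k\big(r-\langle v^k,f\rangle\big)\le r-\langle v^{k+1},f\rangle+o(1). \tag{3.3}$$

Choose $k_n\to\infty$ and $\|f_n\|\le1$ with $\langle v^{k_n},f_n\rangle\to r$. Then $\langle v^{k_n-i},f_n\rangle\to r$ for each fixed $i\ge0$. Indeed, the upper limit is at most $r$ by the definition of $r$. The lower limit is at least $r$ by induction on $i$, using (3.3) and $\alpha_k\ge a$.

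Summing (3.2), we obtain for every $N$

$$\operatorname{diam}\{x^k:k\ge1\}\ge\limsup_n\,\langle x^{k_n}-x^{k_n-N},f_n\rangle\ge N(1-b)r.$$

Hence $r=0$. □

For a real sequence $\{s_k\}$, define its *means* by

$$\bar s_1=s_1,\qquad \bar s_{k+1}=(1-\theta_k)\bar s_k+\theta_ks_{k+1}.$$

Thus $\bar s_k$ is a convex combination of $s_1,\dots,s_k$, with coefficients that depend only on $\{\theta_k\}$. The coefficient of $s_i$ is at most $\prod_{l=i}^{k-1}(1-\theta_l)$, which tends to $0$ as $k\to\infty$ by (C2). Consequently $s_k\to0$ implies $\bar s_k\to0$.

**Lemma 3.2.** *For $q\in C$, put*

$$d_k=\|x^k-q\|^2,\qquad g_k=\frac2\tau\langle Aq,j(x^k-q)\rangle,\qquad E_k=d_k+\bar d_k+\bar g_k.$$

*Then $E_{k+1}\le(1-\theta_k)E_k$. In particular, $\limsup_kE_k\le0$.*

*Proof.* Apply the functional $2j(x^{k+1}-q)$ to the vector on the left of (3.1). This gives

$$2d_{k+1}+\theta_kg_{k+1}\le2(1-\theta_k)\sqrt{d_kd_{k+1}}\le(1-\theta_k)(d_k+d_{k+1}),$$

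that is,

$$d_{k+1}+\theta_k(d_{k+1}+g_{k+1})\le(1-\theta_k)d_k.$$

Adding $(1-\theta_k)(\bar d_k+\bar g_k)$ to both sides proves the first assertion. It follows that $E_k\le E_1\prod_{l<k}(1-\theta_l)$, and the right side tends to $0$. □

We can now prove Theorem 1.1, including the solvability of (1.1).

**Theorem 3.3.** *Under the hypotheses of Theorem* 1.1, *problem* (1.1) *has exactly one solution, and $\{x^k\}$ converges to it in norm.*

*Proof.* **Choice of the point.** For $z\in X$, let $\varphi_k(z)$ be the $k$-th mean of the sequence $\{\|x^i-z\|^2\}_{i\ge1}$, and put

$$\varphi(z)=\limsup_{k\to\infty}\varphi_k(z).$$

Since $\{x^k\}$ is bounded, the convex function $\varphi$ is Lipschitz on bounded sets and tends to $\infty$ with $\|z\|$. By reflexivity, its minimizers form a nonempty bounded closed convex set $K$. By Proposition 3.1 and (B2), for each fixed $z$,

$$\|x^k-Bz\|\le\|v^k\|+\|B_kx^k-B_kz\|+\|B_kz-Bz\|\le\|x^k-z\|+o(1). \tag{3.4}$$

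Squaring and taking means gives $\varphi(Bz)\le\varphi(z)$, so $B(K)\subset K$. As $B$ is nonexpansive and $\mathrm{Fix}(B)=C$, Lemma 2.1 provides a point $p\in K\cap C$.

**Convergence.** Use the notation of Lemma 3.2 with $q=p$, so that $\bar d_k=\varphi_k(p)$. Put $h=Ap/\tau$. By (2.2),

$$\|x^k-(p-th)\|^2\le d_k+tg_k+t\varepsilon(t)\qquad(k\ge1,\ 0<t<1).$$

Take means and substitute $\bar g_k=E_k-d_k-\varphi_k(p)$:

$$\varphi_k(p-th)+t\,d_k\le(1-t)\varphi_k(p)+tE_k+t\varepsilon(t). \tag{3.5}$$

Both terms on the left are nonnegative. Drop the second and take upper limits in $k$. Since $p$ minimizes $\varphi$, Lemma 3.2 gives

$$\varphi(p)\le\varphi(p-th)\le(1-t)\varphi(p)+t\varepsilon(t).$$

So $\varphi(p)\le\varepsilon(t)$ for all $t\in(0,1)$, and $\varphi(p)=0$. Dropping the first term of (3.5) instead now gives $\limsup_kd_k\le\varepsilon(t)$ for all such $t$. Hence $x^k\to p$.

**Identification of the limit.** Let $u\in C$. By (2.1),

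$$\|x^{k+1}-u\|^2+2\lambda_k\langle Ay^k,j(x^{k+1}-u)\rangle\le\|y^k-u\|^2\le\|x^k-u\|^2.$$

Thus the partial sums of $\sum_k\lambda_k\langle Ay^k,j(x^{k+1}-u)\rangle$ are bounded above. Since $\|y^k-p\|\le\|x^k-p\|\to0$, the pairings converge to $\langle Ap,j(p-u)\rangle$. By (C2) this limit cannot be positive, so $p$ solves (1.1). If $p'$ is also a solution, then

$$\eta\|p-p'\|^2\le\langle Ap,j(p-p')\rangle+\langle Ap',j(p'-p)\rangle\le0,$$

and $p'=p$. □

**Remark 3.4.** In deriving formula (3.12) of [21], it is asserted that $B_k\to B$ uniformly on bounded sets. This does not follow from (B1) and (B2). On $\ell^2$, let

$$(B_kx)_i=\frac{i}{i+k}\,x_i\qquad(i\ge1).$$

Then $\|B_{k+1}-B_k\|\le1/k$, the pointwise limit is $B=0$, and all the fixed point sets equal $\{0\}$. Yet $\|B_k-B\|=1$ for every $k$. Estimate (3.4) uses only pointwise convergence, so the theorem holds as originally stated.

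**Remark 3.5.** Outside Lemma 2.1, we used only that $X$ is reflexive with a uniformly Gâteaux differentiable norm. Theorem 3.3 therefore holds in every such space whose nonempty bounded closed convex subsets have the fixed point property for nonexpansive mappings. The preprint [13] announces this property for all reflexive spaces. We have not verified that result, and nothing above depends on it.

## References

[1] K. Aoyama and Y. Kimura, *A note on the hybrid steepest descent methods*, arXiv:1101.0881 (2011).

[2] J.-B. Baillon, *Quelques aspects de la théorie des points fixes dans les espaces de Banach I, II*, Séminaire d'Analyse Fonctionnelle (1978–1979), Exp. 7–8, École Polytechnique, Palaiseau, 1979.

[3] A. Betiuk-Pilarska and A. Wiśnicki, *On the Suzuki nonexpansive-type mappings*, arXiv:1209.5368 (2012).

[4] Ng. Buong, V.X. Quynh and Ng.T.T. Thuy, *A steepest-descent Krasnosel'skii–Mann algorithm for a class of variational inequalities in Banach spaces*, J. Fixed Point Theory Appl., **18** (2016), 519–532.

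[5] L.C. Ceng, Q.H. Ansari and J.C. Yao, *Mann-type steepest-descent and modified hybrid steepest-descent methods for variational inequalities in Banach spaces*, Numer. Funct. Anal. Optim., **29** (2008), 987–1033.

[6] C.E. Chidume and C.O. Chidume, *Iterative approximation of fixed points of nonexpansive mappings*, J. Math. Anal. Appl., **318** (2006), 288–295.

[7] I. Cioranescu, *Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems*, Kluwer, Dordrecht, 1990.

[8] M. Edelstein, *The construction of an asymptotic center with a fixed-point property*, Bull. Amer. Math. Soc., **78** (1972), 206–208.

[9] M. Edelstein and R.C. O'Brien, *Nonexpansive mappings, asymptotic regularity and successive approximations*, J. London Math. Soc. (2), **17** (1978), 547–554.

[10] K. Goebel and W.A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, 1990.

[11] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73** (1967), 957–961.

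[12] S. Ishikawa, *Fixed points and iteration of a nonexpansive mapping in a Banach space*, Proc. Amer. Math. Soc., **59** (1976), 65–71.

[13] OpenAI, *Fixed points of nonexpansive maps in reflexive Banach spaces*, preprint (2026), github.com/openai/math.

[14] S. Reich, *Strong convergence theorems for resolvents of accretive operators in Banach spaces*, J. Math. Anal. Appl., **75** (1980), 287–292.

[15] Y. Shehu and G.C. Ugwunnadi, *Approximation of fixed points of nonexpansive mappings by modified Krasnosel'skii–Mann iterative algorithm*, Thai J. Math., **13** (2015), 405–419.

[16] N. Shioji and W. Takahashi, *Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces*, Proc. Amer. Math. Soc., **125** (1997), 3641–3645.

[17] Y. Song, *A new sufficient condition for the strong convergence of Halpern type iterations*, Appl. Math. Comput., **198** (2008), 721–728.

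[18] T. Suzuki, *A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings*, Proc. Amer. Math. Soc., **135** (2007), 99–106.

[19] T. Suzuki, *Moudafi's viscosity approximations with Meir–Keeler contractions*, J. Math. Anal. Appl., **325** (2007), 342–352.

[20] W. Takahashi and Y. Ueda, *On Reich's strong convergence theorems for resolvents of accretive operators*, J. Math. Anal. Appl., **104** (1984), 546–553.

[21] Ng.T.T. Thuy, *A steepest-descent Krasnosel'skii–Mann algorithm for an infinite family of nonexpansive mappings*, Nonlinear Funct. Anal. Appl., **22** (2017), 655–671.

[22] H.K. Xu, *An iterative approach to quadratic optimization*, J. Optim. Theory Appl., **116** (2003), 659–678.

[23] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, in Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, North-Holland, Amsterdam, 2001, 473–504.
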